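# Online Portfolio Selection with Misspecified Side Information and Transaction Costs under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who holds a few assets, and observes only their returns, pays a transaction cost for every experiment. Side information can reduce the need to experiment, but forecasts built from it are never exact. We determine how accurate they have to be. The benchmark is the best of $m$ trading experts, net of its own costs. Returns are bounded, and the market does not react to the investor. The experts recommend at most $K$ asset combinations per period, and a trade costs at most $\lambda\le1$ in normalized units. Suppose that the best of $M\le m^K$ forecasters misses the conditional mean returns by $\varepsilon$ in root mean square. We give an algorithm that is not told $\varepsilon$ and whose expected regret over $T$ periods is

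$$O\Big(\sqrt{KT\ln m}+(\lambda K\ln m)^{1/3}(\varepsilon T)^{2/3}\Big).$$

A lower bound for single-asset portfolios matches this up to logarithmic factors. Thus, with the other parameters fixed and logarithms ignored, the threshold for $\sqrt T$ regret is $\varepsilon=T^{-1/4}$. The upper bound extends to countable families of forecasters, at a price that grows as the fourth root of the description length.

## 1 Introduction

Online portfolio selection (OLPS) studies how to reallocate wealth repeatedly without a reliable model of the market. Two practical restrictions complicate it: a portfolio may contain only a few assets, and trading is not free.

The *cardinality constraint* makes OLPS a bandit problem when the investor monitors only the assets held [Ito *et al.*, 2018]. *Transaction costs* then put a price on exploration. Zhu *et al.* [2020] proposed to handle both restrictions with side information. Their method, LExp4.TCGP, converts return forecasts into expert advice and samples from that advice lazily. They state an $O(\sqrt T)$ regret bound, but its benchmark is a fixed portfolio, which uses no side information. That benchmark is also charged for its distance from the learner's holdings, so the bound does not compare net wealths. For net wealth, the worst-case regret is of order $T^{2/3}$ up to logarithms [Dekel *et al.*, 2014].

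This leaves open the question behind their method: how much can imperfect forecasts save? Ignoring the forecasts gives $T^{2/3}$. Analyses that trust a model with error $\varepsilon$ pay an additional $\varepsilon T$, which is worse as soon as $\varepsilon>T^{-1/3}$. We show that the correct price is $(\varepsilon T)^{2/3}$. At $\varepsilon=T^{-1/4}$, the two familiar approaches give $T^{2/3}$ and $T^{3/4}$, whereas the minimax regret is still of order $\sqrt T$.

Our algorithm, Refreshed Exp4 (RExp4), follows the forecasts in the short run and corrects them by importance weighting in the long run. It has to overcome three obstacles. First, a lazy sampler that lands on a rare combination stays there and repeats a heavily weighted error many times. We shorten such visits without changing the sampling probabilities. Second, acting on a forecast before it is corrected appears to cost an amount linear in its error. We use a decreasing step size that makes this cost quadratic. Third, the forecast error is hidden by noise. We tune the trading frequency with an observable quantity that bounds the regret in every market.

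Our contributions, for bounded markets that do not react to the investor, are as follows.

1. We prove a regret bound that adapts to both the unknown error and the unknown complexity of the best forecaster (Theorem 1).
2. We show that the dependence on the horizon, the error, the fee and the number of combinations is optimal up to logarithms, already for single-asset portfolios (Theorem 2).
3. We introduce a lazy sampler under which the persistence of an error is not amplified by small sampling probabilities (Lemmas 1 and 4).

## 2 Related Work

Work on constrained OLPS has mostly treated the ingredients separately. Cover and Ordentlich [1996] add side information. Blum and Kalai [1999] and Das *et al.* [2013] add transaction costs. All three observe every price. Ito *et al.* [2018] study cardinality constraints with bandit feedback but no costs. We take our setting from Zhu *et al.* [2020] and do not use their regret theorem.

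Results on bandits with switching costs fall into three categories. The first is adversarial. Playing in blocks gives $T^{2/3}$ [Arora *et al.*, 2012], which is nearly optimal [Dekel *et al.*, 2014]. Recent work settles the logarithmic factor [Gan, 2026] and treats feedback graphs [Cesa-Bianchi *et al.*, 2026]. The second exploits i.i.d. losses or fixed gaps between arms [Cesa-Bianchi *et al.*, 2013; Rouyer *et al.*, 2021; Amir *et al.*, 2022]. Its benchmark is a fixed arm. The third uses contexts or advice. Ramesh *et al.* [2022] assume a correct kernel model, and Coşa and Eliáš [2025] combine heuristics to which they have bandit access. None of these bounds depends on the misspecification of a return forecast.

Imperfect forecasts have been studied in contextual bandits without switching costs. Regression-based methods pay order $\varepsilon T$, against the stronger benchmark of the best action in each round [Foster and Rakhlin, 2020; Foster *et al.*, 2020]. The closest work is that of Wei *et al.* [2020]. They bound regret by the total squared error $\mathcal E$ of a loss predictor, and observe that uniform exploration gives $(\mathcal ET)^{1/3}$. Our second term has the same shape. However, they measure error against *realized* losses, so their $\mathcal E$ is linear in $T$ in a noisy market even for a correct model. We measure it against *conditional means*, and we charge for switching.

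To our knowledge, the minimax price of misspecification under switching costs has not been determined before.

## 3 Problem Settings

**Portfolios and Transaction Costs.** There are $n$ assets, with price relatives $\mathbf r_t\in[C_1,C_2]^n$ and $C_1>0$. A portfolio $\mathbf w_t$ is a probability vector supported on a combination $S_t$ of at most $k$ assets. The investor observes $\mathbf r_t$ only on $S_t$, and the weights drift to $\hat{\mathbf w}_t=\mathbf w_t\circ\mathbf r_t/(\mathbf w_t^\top\mathbf r_t)$.

Under a proportional cost rate $\gamma\in(0,1)$ [Györfi and Vajda, 2008], moving from $\hat{\mathbf w}$ to $\mathbf w$ reduces log wealth by the solution $\phi=\phi(\hat{\mathbf w},\mathbf w)$ of $e^{-\phi}+\gamma\|\hat{\mathbf w}-e^{-\phi}\mathbf w\|_1=1$. Hence $0\le\phi\le\bar\phi:=\ln\frac{1+\gamma}{1-\gamma}$. The net log wealth is

$$\sum_{t\le T}\ln(\mathbf w_t^\top\mathbf r_t)-\sum_{t<T}\phi(\hat{\mathbf w}_t,\mathbf w_{t+1}).$$

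**Side Information.** There are $m\ge2$ *experts*, who recommend portfolios $\mathbf w_t^i$ on combinations $S_t^i$. There is also a finite or countable family of *forecasters* $h$, with prior probabilities $\omega_h>0$. Prices, advice and forecasts together form the *market*, an arbitrary process with filtration $(\mathcal F_t)$. Advice and forecasts may depend on all past prices. We assume zero market impact: $\mathcal F_T$ is independent of the investor's random coins.

**The Game.** We work with a normalized game on a finite set of *items*, which are the units in which feedback arrives. Period $t$ proceeds as follows.

1. Each expert $i$ announces an *exposure* $x_{t,i}$, a probability vector on the items with support $O_{t,i}$. Each forecaster announces values $f^h_{t,i}(a)\in[0,1]$. These are $\mathcal F_{t-1}$-measurable.
2. The investor follows an expert $I_t$, and pays $\lambda\in(0,1]$ if $t\ge2$ and $I_t\ne I_{t-1}$.
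3. The *fees* $c_{t,i}\in[0,1]$ are announced. The *yields* $y_{t,i}(a)\in[0,1]$ are revealed for every $i$, but only for $a\in O_{t,I_t}$. Fees and yields are $\mathcal F_t$-measurable.

Expert $i$ gains $g_{t,i}=\sum_ax_{t,i}(a)y_{t,i}(a)-c_{t,i}\in[-1,1]$. The investor knows $T$, $\lambda$ and a number $K$ such that, for all $t$,

$$\sum_a\kappa_t(a)\le K,\qquad\text{where }\kappa_t(a)=\max_ix_{t,i}(a).$$

Sums over items always omit those with $\kappa_t(a)=0$. The usual contextual bandit with $K$ arms is the case in which the exposures are point masses.

**Definition of Regret and Forecast Error.** Let $\mu_{t,i}(a)=\mathbb E[y_{t,i}(a)\mid\mathcal F_{t-1}]$, and define

$$R_T=\mathbb E\Big[\max_i\sum_tg_{t,i}-\sum_tg_{t,I_t}+\lambda\sum_{t\ge2}\mathbf 1\{I_t\ne I_{t-1}\}\Big],$$

$$\mathcal E_h=\mathbb E\sum_t\max_i\sum_ax_{t,i}(a)\big(f^h_{t,i}(a)-\mu_{t,i}(a)\big)^2 .$$

We always have $\mathcal E_h\le T$. A correct model has $\mathcal E_h=0$, however noisy the market is. We write $\varepsilon=\inf_h\sqrt{\mathcal E_h/T}$.

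**Portfolio Selection as an Instance.** An investor who copies $I_t$ pays that expert's transaction cost, plus at most $\bar\phi$ when changing experts. We give two embeddings. In each, we shift the yields by a constant and divide all amounts by a unit $\Omega$, so that $\lambda=\bar\phi/\Omega$. The regret in net log wealth is then at most $\Omega R_T$. All fees in period $T$ are zero.

*(a) Arbitrary sparse portfolios.* The items are combinations, and $x_{t,i}$ is the point mass at $S_t^i$. Put

$$c_{t,i}=\phi(\mathbf w_t^i,\mathbf w_{t+1}^i),\qquad y_{t,i}(S_t^i)=\ln(\mathbf w_t^{i\top}\mathbf r_t)-\phi(\hat{\mathbf w}_t^i,\mathbf w_{t+1}^i)+c_{t,i}.$$

The fee depends only on the advice. An investor who held $S_t^i$ can compute the yield before the next decision. Here $\Omega=\ln(C_2/C_1)+2\bar\phi$, and $K$ bounds the number of distinct combinations recommended in a period. For $k=1$, the yield is the log price relative.

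*(b) Equally weighted portfolios.* Suppose that each expert holds $k$ assets in equal weights and reports its transaction cost as $c_{t,i}$. Suppose also that $|r_{t,a}-1|\le\sigma\le k/(2n)$. Then

$$\ln(\mathbf w_t^{i\top}\mathbf r_t)=\sum_{j\ge1}\ \sum_{(a_1,\dots,a_j)\in(S_t^i)^j}\frac{(-1)^{j+1}}{jk^j}\prod_{l=1}^j(r_{t,a_l}-1).$$

Give each $j$-tuple in this sum the exposure $(1-\sigma)\sigma^{j-1}k^{-j}$. Its yield then lies in $[-2\sigma,2\sigma]$. Merge tuples that use the same set of assets into one item, adding exposures and averaging yields. We may take $\Omega=\max\{4\sigma,\bar\phi\}$ and $K=2n/k$, because $\sum_j\sigma^{j-1}(n/k)^j\le2n/k$.

## 4 Methodology

RExp4 divides time into blocks. Inside a block, its sampling distributions depend on announced quantities and on earlier blocks, but not on the yields observed in the current block. We describe the sampler, then the distributions, and then the complete algorithm and its guarantees.

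For a distribution $q$ and a function $F$ on the experts, write $q[F]=\sum_jq(j)F(j)$. Put $\ell=4+\ln m$.

### 4.1 Expert Selection: Lazy Sampling with Refreshment

The sampler receives positive distributions $q_t$ and *refresh probabilities* $\alpha_t(j)\in(0,1]$.

**Algorithm 1: Sampling in period $t$**

1. *Transport.* In the first period of a block, draw $I_t'\sim q_t$. In later periods, set $I_t'=I_{t-1}$ with probability $\min\{1,q_t(I_{t-1})/q_{t-1}(I_{t-1})\}$, and otherwise draw $I_t'$ proportionally to $(q_t-q_{t-1})^+$.
2. *Refresh.* With probability $\alpha_t(I_t')$, draw $I_t$ from $\nu_t=q_t\alpha_t/q_t[\alpha_t]$. Otherwise set $I_t=I_t'$.

The first step is the standard lazy coupling, as in Geulen *et al.* [2010]. For the second step, in a block of nominal length $L$, we use

$$p_t(a)=\sum_{j:\,a\in O_{t,j}}q_t(j),\qquad \alpha_t(j)=\min\Big\{1,\ \frac1{KL}\sum_{a\in O_{t,j}}\frac{\kappa_t(a)}{p_t(a)}\Big\}.\tag{1}$$

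To see the purpose, consider a combination with sampling probability $p$ and a persistent forecast error $\Delta$. If one sample is kept for the whole block, the importance-weighted error has second moment $L^2\Delta^2/p$. Under (1), a visit lasts about $KLp$ periods, and the second moment falls to order $KL^2\Delta^2+L/p$. The term $L/p$ would be present even with independent sampling.

### 4.2 Expert Weights: Forecast Tilting and Correction

A block starts with a learning rate $\eta$, a distribution $\pi$ on experts, and a fixed mixture $\bar f$ of forecasters. The predicted gain and its correction are

$$\bar g_{t,i}=\sum_ax_{t,i}(a)\bar f_{t,i}(a)-c_{t,i},\qquad e_{t,i}=\sum_{a\in O_{t,I_t}}\frac{x_{t,i}(a)}{p_t(a)}\big(y_{t,i}(a)-\bar f_{t,i}(a)\big).$$

Their sum $\hat g_{t,i}$ is the doubly robust estimator [Dudík *et al.*, 2011].

Let $H_s(i)$ be the sum of $\bar g_{t,i}-\pi[\bar g_t]$ over the first $s$ periods of the block. If $t$ is the $(s+1)$-st period of the block, set

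$$\theta_s=\eta\Big(8-\frac{4s}L\Big),\qquad z_t=\theta_sH_s,\qquad q_t=(1-\beta)\,\pi\cdot(1+z_t)+\beta u_t,\qquad\beta=64\eta K.\tag{2}$$

The exploration distribution $u_t$ maximizes $\sum_a\kappa_t(a)\ln\sum_ju(j)x_{t,j}(a)$ over distributions $u$, as in optimal design [Kiefer and Wolfowitz, 1960]. In embedding (a), it can be taken uniform over one representative of each recommended combination.

At the end of the block, let $X_i=\sum_te_{t,i}$ and compute

$$A=\frac1{2\eta}\ln\pi[e^{2\eta X}]-\pi[X],\qquad B=-\sum_t\frac{\pi(I_t)}{q_t(I_t)}\Big(z_t(I_t)\big(g_{t,I_t}-\bar g_{t,I_t}\big)+\frac{z_t(I_t)^2}{32\eta L}\Big).\tag{3}$$

Both are observable. The quantity $A\ge0$ measures the dispersion of the corrections. The quantity $B$ estimates the loss from tilting toward a wrong forecast, less a surplus earned by decreasing $\theta_s$.

### 4.3 RExp4 Algorithm

The algorithm accumulates these quantities in a running bound $\Gamma$, in the manner of AdaHedge [de Rooij *et al.*, 2014]. Here $\Gamma$ sets the block length as well as the learning rate. We assume $T\ge K\ell$. Otherwise the algorithm follows one fixed expert, which has regret at most $2T\le2\sqrt{KT\ell}$.

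**Algorithm 2: RExp4**

Set $\Gamma_1=2^{14}\sqrt{KT\ell}$. For $b=1,2,\dots$, until the horizon:

1. Set $\eta_b=\ell/\Gamma_b$ and $L_b=\lceil\lambda T/\Gamma_b\rceil$. Block $b$ consists of the next $L_b$ periods, or of all remaining periods if fewer are left.
2. Set $\pi_b(i)\propto\exp(\eta_b\sum_t\hat g_{t,i})$, summing over the periods of earlier blocks.
3. Let $\bar f$ average the forecasters with weights proportional to $\omega_h\exp\big(-\frac12\sum_{b'<b}\mathrm{Sq}_{b'}(f^h)\big)$, where
$$\mathrm{Sq}_b(f)=\frac1{L_b}\sum_{t\in\text{block }b}\sum_ax_{t,I_t}(a)\big(f_{t,I_t}(a)-y_{t,I_t}(a)\big)^2 .$$
4. Play the block with Algorithm 1, using (1) and (2).
5. Compute $A_b,B_b$ by (3), and set $\Gamma_{b+1}=\Gamma_b+A_b+B_b^+$.

We have not optimized the constants.

### 4.4 Analysis of Regret

**Theorem 1.** *There is an absolute constant $C$ such that, in every instance of the game of Section 3 and for every forecaster $h$, RExp4 satisfies*

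$$R_T\le C\Big(\sqrt{KT\ell}+(\lambda KT\ell\,\mathcal E_h)^{1/3}+\sqrt{\lambda T}\,\big(K\ell\ln(1/\omega_h)\big)^{1/4}\Big).\tag{4}$$

*In particular, with a uniform prior on $M$ forecasters and $\ln M\le K\ell$,*

$$R_T=O\Big(\sqrt{KT\ell}+(\lambda K\ell)^{1/3}(\varepsilon T)^{2/3}\Big).$$

The next theorem shows that the second bound cannot be improved beyond logarithmic factors, even if the error is known.

**Theorem 2.** *Let $m\ge K\ge2$ be integers, and let $J=\lfloor\log_Km\rfloor$, $T\ge400KJ$, $\lambda\in(0,1]$ and $\mathcal E\in[0,T]$. Consider single-asset portfolios on $K$ assets, with log price relatives in $[0,1]$ and cost $\lambda$ per change of asset. There are $m$ experts and $m+1$ forecasters with the following property. For every investor there is a market with $\min_h\mathcal E_h\le\mathcal E$ in which the expected regret in net log wealth is at least*

$$c\Big(\sqrt{KTJ}+\frac{(\lambda KTJ\,\mathcal E)^{1/3}}{\ln T}\Big),$$

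*where $c>0$ is an absolute constant.*

We discuss three cases.

(1) *Single asset selection.* Fix $\lambda$ and $m\ge K\ge2$, and allow $m+1$ forecasters with $\varepsilon\le T^{-a}$, where $a\ge0$. The minimax exponent of $T$ is exactly $\max\{1/2,\ 2(1-a)/3\}$, and one algorithm attains it for all $a$. Without costs, Exp4 attains $\sqrt T$ for every $a$ [Auer *et al.*, 2002]. It is therefore the transaction cost that makes the exponent depend on forecast quality.

(2) *Cardinality constrained selection.* Embedding (a) covers arbitrary $k$-sparse advice with exact proportional costs, including the cost of undoing price drift. In embedding (b), $K$ is $2n/k$ instead of $\binom nk$. For example, take experts that hold a tenth of the market in equal weights and report their costs. If price moves are at most 5%, then $K=20$ for every $n$.

(3) *Unknown features and regimes.* Let $k=1$, and let each asset have $d$ features in $[-1,1]$. Consider clipped linear forecasts whose coefficient vector lies in $[-1,1]^d$, is $s$-sparse, and is constant on each of $P$ intervals. Rounding coefficients to multiples of $1/(dT)$ changes $\mathcal E_h$ by at most 2. The rounded forecasters have a prefix code of length $O(Ps\ln(dT))$. With the corresponding prior, the last term of (4) is $O\big(\sqrt{\lambda T}(K\ell Ps\ln(dT))^{1/4}\big)$, without knowledge of $s$, $P$ or the error. This is a statistical guarantee, since the algorithm sums over all forecasters.

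| Approach | Switching costs | Regret |
|---|---|---|
| Exp4 [Auer *et al.*, 2002] | not charged | $\sqrt T$ |
| Regression [Foster *et al.*, 2020] | not charged | $\sqrt T+\varepsilon T$ |
| Blocking, fixed arms [Arora *et al.*, 2012] | charged | $T^{2/3}$ |
| RExp4 (Theorem 1) | charged | $\sqrt T+(\varepsilon T)^{2/3}$ |
| Lower bound (Theorem 2) | charged | $\sqrt T+(\varepsilon T)^{2/3}$ |

Table 1: Dependence on $T$ and $\varepsilon$, omitting logarithms and other parameters.

## 5 Proofs

### 5.1 The Sampler

We bound an exponential moment by a product of operator norms, a method used for Markov chains by Lezaud [1998].

**Lemma 1.** *Run Algorithm 1 for periods $1,\dots,N$, with deterministic positive $q_t$ and deterministic $\alpha_t\ge\alpha_0>0$.*

*(i) We have $I_t\sim q_t$ and $\mathbb P(I_t\ne I_{t-1})\le\frac12\|q_t-q_{t-1}\|_1+q_t[\alpha_t]$.*

*(ii) Let deterministic functions $V_t$ satisfy $q_t[V_t]=0$, $V_t\le\alpha_t/4$ and $q_t[V_t^2/\alpha_t]\le s_t\le\alpha_0/256$. Then*

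$$\mathbb E\exp\sum_tV_t(I_t)\le\exp\Big(16\sum_ts_t\Big).$$

*Proof.* Transport is a maximal coupling of $q_{t-1}$ and $q_t$. Refreshment preserves $q_t$, since $q_t(1-\alpha_t)+q_t[\alpha_t]\nu_t=q_t$. This proves (i).

For (ii), let $\mathsf R_tF=(1-\alpha_t)F+\alpha_t\nu_t[F]$ and $\mathsf P_tF(j)=\mathbb E[F(I'_{t+1})\mid I_t=j]$. Viewing $e^{V_t}$ as a multiplication operator, the expectation equals

$$q_1\big[\mathsf R_1e^{V_1}\mathsf P_1\mathsf R_2e^{V_2}\cdots\mathsf P_{N-1}\mathsf R_Ne^{V_N}\mathbf 1\big].$$

By Jensen's inequality, $\mathsf P_t$ is a contraction from $L^2(q_{t+1})$ to $L^2(q_t)$. Dropping the index $t$, it therefore suffices to show that, for every $F$,

$$q[(\mathsf RF)^2]\le e^{32s}\,q[e^{-2V}F^2].$$

Put $Z=q[\alpha]$ and $\psi=2(16s-V)/\alpha\ge-1/2$. Then

$$Z\nu[\psi]=32s,\qquad Z\nu[\psi^2]\le8(256s^2/\alpha_0+s)\le16s.$$

Since $1/(1+\psi)\le1-\psi+2\psi^2$, we get $\nu[1/(1+\psi)]\le1$. Cauchy–Schwarz now gives $\nu[F]^2\le\nu[(1+\psi)F^2]$. By convexity of the square,

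$$q[(\mathsf RF)^2]\le q[(1-\alpha)F^2]+Z\nu[F]^2\le q[(1+\alpha\psi)F^2]\le q[e^{32s-2V}F^2].\qquad\square$$

### 5.2 The Running Bound Controls the Regret

We use two kinds of conditioning at the start of a block. The field $\mathcal H$ contains the market and the coins of all earlier periods. The larger field $\mathcal G$ also contains the entire future of the market. To handle random block boundaries, we apply each conditional statement on the event that a block starts in a given period, and then sum over periods. That event belongs to $\mathcal H$.

Given $\mathcal G$, all the quantities $\bar g_t,z_t,q_t,\alpha_t,\mu_t,y_t$ of the block are deterministic, so Lemma 1 applies. We omit the block index when it is clear. Define

$$v_{t,i}=\sum_a\frac{x_{t,i}(a)}{p_t(a)}.$$

**Lemma 2.** *In every block, $q_t$ is a distribution, and*

$$\eta KL\le2^{-13},\quad |z_t|\le2^{-9},\quad q_t\ge\frac\pi2,\quad \eta v_{t,i}\le\frac1{64},\quad \pi[v_t]\le2K,\quad \alpha_t\ge\frac1{KL},\quad q_t[\alpha_t]\le\frac1L .$$

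*Proof.* We have $\eta KL\le KT\ell/\Gamma_1^2+K\ell/\Gamma_1\le2^{-13}$. Since $|H_s|\le2L$ and $K\ge1$, it follows that $|z_t|\le16\eta L\le2^{-9}$ and $\beta\le2^{-7}$. As $\pi[z_t]=0$, $q_t$ is a distribution with $q_t\ge\pi/2$. Hence $\sum_i\pi(i)x_{t,i}(a)\le2\kappa_t(a)p_t(a)$, which gives $\pi[v_t]\le2K$.

Let $\bar x=\sum_ju_t(j)x_{t,j}$. First-order optimality of $u_t$ in the direction of expert $i$ gives $\sum_a\kappa_t(a)x_{t,i}(a)/\bar x(a)\le K$. Also $p_t(a)\ge\beta\bar x(a)/\kappa_t(a)$. Thus $v_{t,i}\le K/\beta=1/(64\eta)$.

Finally, the sum defining $\alpha_t(j)$ in (1) is at least 1, and its $q_t$-mean is $\sum_a\kappa_t(a)\le K$. $\square$

Let $\Gamma_{\rm end}$ be the value of $\Gamma$ after the last block.

**Lemma 3.** *In every market, $R_T\le4\,\mathbb E\Gamma_{\rm end}$.*

*Proof.* Consider a block of actual length $N\le L$. By (2), in its $(s+1)$-st period,

$$\pi[z_t\bar g_t]=\frac{\theta_s}2\Big(\pi[H_{s+1}^2]-\pi[H_s^2]-\operatorname{Var}_\pi(\bar g_t)\Big).$$

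The variance is at most 1. Moreover, $4\eta\le\theta_s\le8\eta$ and $\theta_{s-1}-\theta_s=4\eta/L$. Summation by parts gives

$$\sum_t\pi[z_t\bar g_t]\ge2\eta\,\pi[H_N^2]+\frac1{32\eta L}\sum_t\pi[z_t^2]-4\eta N.\tag{5}$$

Let $\Phi=\eta^{-1}\ln\pi[\exp(\eta\sum_t\hat g_t)]$. We use Cauchy–Schwarz, followed by $e^u\le1+u+u^2$ for $u=2\eta H_N\in[-1,1]$:

$$\Phi\le\sum_t\pi[\bar g_t]+\frac{\ln\pi[e^{2\eta H_N}]+\ln\pi[e^{2\eta X}]}{2\eta}\le\sum_t\pi[\hat g_t]+2\eta\,\pi[H_N^2]+A.\tag{6}$$

By Lemma 1(i), $\mathbb E[\hat g_t\mid\mathcal G]=g_t$, and

$$\mathbb E[B\mid\mathcal G]=-\sum_t\pi[z_t(g_t-\bar g_t)]-\frac1{32\eta L}\sum_t\pi[z_t^2].$$

Combining this with (5) and (6) yields

$$\mathbb E[\Phi\mid\mathcal G]\le\sum_t\pi[(1+z_t)g_t]+\mathbb E[A+B\mid\mathcal G]+4\eta N\le\mathbb E\Big[\sum_tg_{t,I_t}+A+B^+\,\Big|\,\mathcal G\Big]+132\eta KN.\tag{7}$$

The last step uses $\pi[(1+z_t)g_t]\le q_t[g_t]+2\beta$.

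Next let $\Psi_\eta(G)=\eta^{-1}\ln(m^{-1}\sum_ie^{\eta G_i})$, which is nondecreasing in $\eta$. The quantity $\Phi_b$ is the increment over block $b$ of $\Psi_{\eta_b}$, evaluated at the cumulative estimates. Since $\eta_b$ is nonincreasing, telescoping gives

$$\sum_b\Phi_b\ge\max_i\sum_{t\le T}\hat g_{t,i}-\Gamma_{\rm end}.$$

The estimates are unbiased given the market, so $\mathbb E\max_i\sum_t\hat g_{t,i}\ge\mathbb E\max_i\sum_tg_{t,i}$.

It remains to count switches. Inside a block, $|z_{t+1}-z_t|\le24\eta$, so $\frac12\|q_{t+1}-q_t\|_1\le12\eta+\beta\le76\eta K$. By Lemmas 1 and 2, the block has at most $2+76\eta KN$ switches in expectation, including the one at its start. Every block except the last has length at least $\lambda T/\Gamma_{\rm end}$. Hence $\lambda$ times the number of blocks is at most $\Gamma_{\rm end}+1$.

Now sum (7), using $\sum_b(A_b+B_b^+)=\Gamma_{\rm end}-\Gamma_1$ and $\eta_1KT=2^{-28}\Gamma_1$:

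$$R_T\le4\,\mathbb E\Gamma_{\rm end}-\Gamma_1+2+208\eta_1KT\le4\,\mathbb E\Gamma_{\rm end}.\qquad\square$$

### 5.3 Growth of the Running Bound

Split the residual $y-\bar f$ into the error $\Delta=\mu-\bar f$ and the noise $\xi=y-\mu$. Define

$$\bar\Delta_{t,i}=\sum_ax_{t,i}(a)\Delta_{t,i}(a),\qquad \delta_{t,i}^2=\sum_ax_{t,i}(a)\Delta_{t,i}(a)^2,\qquad D=\sum_{t\in\text{block}}\pi[\delta_t^2].$$

Then $\bar\Delta_{t,i}^2\le\delta_{t,i}^2\le1$. By zero market impact, $\xi_t$ has mean zero given $\mathcal F_{t-1}$ and all coins through period $t$.

**Lemma 4.** *In every block,*

$$\mathbb E\big[e^{\eta(A+B^+)}-1\mid\mathcal H\big]\le2^{16}\eta^2KL\,\big(1+\mathbb E[D\mid\mathcal H]\big).$$

*Proof.* We treat $A$ first. By Jensen's inequality and the arithmetic–geometric mean inequality,

$$e^{2\eta A}\le\pi[e^{2\eta X}]\,\pi[e^{-2\eta X}]\le\pi[\cosh(4\eta X)].\tag{8}$$

Fix an expert $i$, and drop the index $i$. For each expert $j$ put

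$$Y_t(j)=\sum_{a\in O_{t,j}}\frac{x_t(a)}{p_t(a)},\qquad U_t(j)=\sum_{a\in O_{t,j}}\frac{x_t(a)\Delta_t(a)}{p_t(a)},\qquad Q_t(j)=\sum_{a\in O_{t,j}}\frac{x_t(a)\Delta_t(a)^2}{p_t(a)}.$$

Their $q_t$-means are $1$, $\bar\Delta_t$ and $\delta_t^2$. Moreover,

$$|U_t|\le Y_t\le v_t,\qquad U_t^2\le Y_tQ_t,\qquad Y_t/\alpha_t\le\max\{v_t,KL\}.\tag{9}$$

For the last inequality, use $Y_t\le v_t$ where $\alpha_t=1$. Elsewhere use (1) and $x_t\le\kappa_t$.

*Removing the noise.* Write $X=\sum_tU_t(I_t)+X^\xi$. Given $\mathcal F_{t-1}$ and the coins through period $t$, the $t$-th increment of $X^\xi$ has mean zero and lies in an interval of length $Y_t(I_t)$. Hoeffding's lemma gives

$$\mathbb E\Big[\exp\Big(\pm8\eta X^\xi-8\eta^2\sum_tY_t(I_t)^2\Big)\,\Big|\,\mathcal H\Big]\le1.$$

Let $F_t^\pm=\pm8\eta U_t+8\eta^2Y_t^2$. Then $e^{\pm4\eta X}$ is the geometric mean of the exponential above and $\exp\sum_tF_t^\pm(I_t)$. Therefore

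$$\mathbb E[e^{\pm4\eta X}\mid\mathcal H]\le\frac12+\frac12\,\mathbb E\Big[\exp\sum_tF_t^\pm(I_t)\,\Big|\,\mathcal H\Big].\tag{10}$$

*Applying the sampler bound.* Condition on $\mathcal G$, fix a sign, and let $V_t=F_t-q_t[F_t]$. We check the hypotheses of Lemma 1(ii) with $\alpha_0=1/(KL)$. By (9) and Lemma 2, $|F_t|\le9\eta Y_t$. Thus

$$|V_t|/\alpha_t\le9\eta\big(\max\{v_t,KL\}+KL\big)\le1/4.$$

Put $\chi_t=\delta_t^2+\eta^2v_t^2\le2$. We have

$$F_t^2\le128\eta^2Y_t(Q_t+\eta^2Y_t^3),\qquad q_t[Q_t+\eta^2Y_t^3]\le\chi_t,\qquad q_t[F_t]^2\le128\eta^2\chi_t.$$

It follows that

$$q_t[V_t^2/\alpha_t]\le512\eta^2\max\{v_t,KL\}\,\chi_t\le512\eta^2(2v_t+KL\delta_t^2)=:s_t,$$

where the second step uses $\eta^2KLv_t\le1$. Lemma 2 gives $KLs_t\le2^{-9}+2^{-17}\le1/256$, so Lemma 1(ii) applies. Since $q_t[Y_t^2]\le v_t$, it yields

$$\mathbb E\Big[\exp\sum_tF_t^\pm(I_t)\,\Big|\,\mathcal G\Big]\le\exp\sum_t\big(\pm8\eta\bar\Delta_t+8\eta^2v_t+16s_t\big).$$

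We also have $\cosh(8\eta\sum_t\bar\Delta_t)\le\exp(32\eta^2L\sum_t\delta_t^2)$. The average of the right side over the two signs is therefore at most $e^\Theta$, where

$$\Theta=2^{15}\eta^2\sum_t(v_t+KL\delta_t^2)\le2^{15}(2^{-19}+2^{-26})\le1.$$

By (10) and $e^\Theta-1\le2\Theta$, we get $\mathbb E[\cosh(4\eta X)-1\mid\mathcal H]\le\mathbb E[\Theta\mid\mathcal H]$. Average over $i\sim\pi$, and use (8) and $\pi[v_t]\le2K$:

$$\mathbb E[e^{2\eta A}-1\mid\mathcal H]\le2^{15}\eta^2KL\,\big(2+\mathbb E[D\mid\mathcal H]\big).\tag{11}$$

*The tilting term.* Put $\tau=64\eta L$, $\rho_t=\pi(I_t)/q_t(I_t)\le2$ and $\bar\xi_{t,i}=\sum_ax_{t,i}(a)\xi_{t,i}(a)$. With all functions evaluated at $I_t$,

$$B=-\sum_t\rho_t\big(z_t\bar\Delta_t+z_t^2/\tau\big)-\sum_t\rho_t\big(z_t\bar\xi_t+z_t^2/\tau\big)=:B'+B''.$$

Completing the square gives $B'\le\frac\tau4\sum_t\rho_t\delta_{t,I_t}^2$. This nonnegative bound has mean $\tau D/4$ given $\mathcal G$.

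The noise $\bar\xi_{t,I_t}$ conditionally lies in an interval of length 1, and $\rho_t^2/8\le\rho_t$. Hoeffding's lemma gives $\mathbb E[e^{B''/\tau}\mid\mathcal H]\le1$, and so $\mathbb E[(B'')^+\mid\mathcal H]\le\tau$. Hence

$$\mathbb E[B^+\mid\mathcal H]\le64\eta L\,\big(1+\mathbb E[D\mid\mathcal H]\big).\tag{12}$$

Finally, $B\le L$ by Lemma 2, so $2\eta B^+\le1$. Thus

$$e^{\eta(A+B^+)}-1\le\tfrac12(e^{2\eta A}-1)+\tfrac12(e^{2\eta B^+}-1)\le\tfrac12(e^{2\eta A}-1)+2\eta B^+ .$$

The claim follows from (11) and (12). $\square$

**Lemma 5.** *For every forecaster $h$ and every $\Lambda\ge\Gamma_1$,*

$$\mathbb E\sum_{b:\,\Gamma_b\le\Lambda}\frac{D_b}{L_b}\le\frac{2\Lambda\,\mathcal E_h}{\lambda T}+4\ln\frac1{\omega_h}.$$

*Proof.* We use the aggregation argument of Kivinen and Warmuth [1999], one block at a time. The loss $\mathrm{Sq}_b$ is a weighted squared Euclidean distance bounded by 1, and $u\mapsto e^{-\|u\|^2/2}$ is concave on the unit ball. So $e^{-\mathrm{Sq}_b(\bar f)/2}$ is at least the average of $e^{-\mathrm{Sq}_b(f^{h'})/2}$ under the current forecaster weights. The blocks with $\Gamma_b\le\Lambda$ form an initial segment. Taking logarithms and telescoping over them gives, on every path,

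$$\sum_{b:\,\Gamma_b\le\Lambda}\big(\mathrm{Sq}_b(\bar f)-\mathrm{Sq}_b(f^h)\big)\le2\ln(1/\omega_h).$$

The factor $\mathbf 1\{\Gamma_b\le\Lambda\}/L_b$ is known at the start of the block and is at most $\Lambda/(\lambda T)$. When we take expectations, the noise terms cancel, and we obtain

$$\mathbb E\sum_{b:\,\Gamma_b\le\Lambda}\frac1{L_b}\sum_{t\in\text{block }b}\delta_{t,I_t}^2\le\frac{\Lambda\,\mathcal E_h}{\lambda T}+2\ln\frac1{\omega_h}.$$

Given $\mathcal G$, the inner sum has mean $\sum_tq_t[\delta_t^2]\ge D_b/2$. $\square$

### 5.4 Proof of Theorem 1

Let $\zeta_b=A_b+B_b^+$. Since $\ell\ge4$, convexity gives

$$\Gamma_{b+1}^4-\Gamma_b^4\le\Gamma_b^4\big(e^{4\zeta_b/\Gamma_b}-1\big)\le\frac4\ell\,\Gamma_b^4\big(e^{\eta_b\zeta_b}-1\big).$$

By Lemma 4,

$$\mathbb E[\Gamma_{b+1}^4-\Gamma_b^4\mid\mathcal H]\le2^{18}K\ell\ \mathbb E\big[\Gamma_b^2L_b(1+D_b)\mid\mathcal H\big].\tag{13}$$

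If $L_b=1$, then $D_b\le1$. Otherwise $\Gamma_bL_b\le2\lambda T$. In both cases,

$$\Gamma_b^2L_b(1+D_b)\le2\Gamma_b^2L_b+4\lambda^2T^2D_b/L_b.$$

Fix $\Lambda\ge\Gamma_1$ and sum (13) over the blocks with $\Gamma_b\le\Lambda$. On the event $\Gamma_{\rm end}>\Lambda$, these increments add up to more than $\Lambda^4-\Gamma_1^4$. Using $\sum_bL_b\le2T$ and Lemma 5, we obtain an absolute constant $C'$ such that

$$\Lambda^4\,\mathbb P(\Gamma_{\rm end}>\Lambda)\le\Gamma_1^4+C'K\ell\Big(T\Lambda^2+\lambda T\mathcal E_h\Lambda+\lambda^2T^2\ln\frac1{\omega_h}\Big).$$

Let $\mathcal B$ be $2^{14}$ times the sum in parentheses in (4), so that $\mathcal B\ge\Gamma_1$. For $\Lambda\ge\mathcal B$, the last display gives $\mathbb P(\Gamma_{\rm end}>\Lambda)\le(1+3C')(\mathcal B/\Lambda)^2$. Integration gives $\mathbb E\Gamma_{\rm end}\le(2+3C')\mathcal B$, and Lemma 3 proves (4).

If $\ln(1/\omega_h)\le K\ell$, the third term of (4) is at most the first. This proves the second statement. $\square$

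### 5.5 Proof of Theorem 2

The proof rescales and concatenates the constructions of Auer *et al.* [2002] and Dekel *et al.* [2014]. Notation introduced here is local to this subsection.

Form $J$ segments of length $N=\lfloor T/J\rfloor\ge400K$. In any remaining periods all yields are $1/2$. The experts are the $K^J$ strategies that hold one asset throughout each segment and do not trade afterwards, duplicated to reach $m$. Each pays at most $\lambda$ per segment.

We generate the segments independently. Given the earlier segments, the investor is a randomized bandit strategy on the current one. Lower bounds for single segments therefore add. Put

$$\varepsilon_0=\sqrt{\mathcal E/T},\qquad d=\lfloor\log_2N\rfloor+1,\qquad Q=(\lambda\varepsilon_0^2KN^2)^{1/3}/d.$$

Since $N\ge T/(2J)$, it suffices to prove regret of order $\max\{\sqrt{KN},Q\}$ per segment.

**Case 1: $Q<256\sqrt{KN}$.** In the construction of Auer *et al.* [2002, Theorem 5.1], a uniformly random arm has Bernoulli rewards with a suitable mean above $1/2$, and all others have mean $1/2$. For $N\ge K$, every strategy has expected regret at least $\sqrt{KN}/20$. After subtracting the expert's fee, at least $\sqrt{KN}/40$ remains.

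Include one forecaster for each of the $K^J$ choices of good arms. By averaging, some fixed choice attains the bound, and its forecaster has zero error.

**Case 2: $Q\ge256\sqrt{KN}$.** Here we use the forecaster that always announces $1/2$. Set

$$\delta=\frac Q{16N},\qquad s=\frac{\varepsilon_0}{16d}.$$

Then $\delta N\ge16\lambda$. We also have $\lambda K\le\varepsilon_0N$, since otherwise $Q\le\lambda K\le\sqrt{KN}$. Consequently $\delta\le\varepsilon_0/4$.

Let $W_0=0$ and $W_t=W_{t^-}+\xi_t$. Here $t^-$ is $t$ with its lowest nonzero binary digit cleared, and the $\xi_t$ are independent centered Gaussians of variance $s^2$. Choose an asset $a^*$ uniformly, and set

$$y_t(a)=\tfrac12+\operatorname{clip}_{[-\varepsilon_0/2,\,\varepsilon_0/2]}\big(W_t+\delta\mathbf 1\{a=a^*\}\big).$$

The constant forecaster has error at most $\mathcal E/4$. Each $W_t$ is a sum of at most $d$ of the Gaussians. So the probability that any clipping occurs in the segment is at most

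$$2N\exp\big(-\varepsilon_0^2/(32ds^2)\big)=2Ne^{-8d}\le1/16.$$

Let $\mathbb P_a$ be the law of a strategy's observations when $a^*=a$, and let $\mathbb P_0$ be the law when no asset has an advantage. Dekel *et al.* [2014, Lemmas 2 and 3] prove for every deterministic strategy that

$$d_{\rm TV}(\mathbb P_0,\mathbb P_a)\le\frac\delta{2s}\sqrt{d\,\mathbb E_0Z_a},\tag{14}$$

where $Z_a$ counts switches to or from $a$, including an initial entry. Their proof bounds the distance between the unclipped observations, so it applies to our clipping interval.

Fix the investor's coins. Let $Z$ be its number of switches within the segment, and let $N_a$ be the number of periods in which it holds $a$. Consider the modified strategy that stops switching after $\lfloor\delta N/\lambda\rfloor$ switches, and let $N_a'$ be its holding times. The two strategies agree unless $\lambda Z>\delta N$. Hence, on every path,

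$$\delta(N-N_{a^*})+\lambda Z\ge\delta(N-N'_{a^*}).$$

For the modified strategy, $\sum_aZ_a\le2\delta N/\lambda+1\le3\delta N/\lambda$. Averaging (14) over $a$ gives

$$\frac{\mathbb EN'_{a^*}}N\le\frac1K+\frac\delta{2s}\sqrt{\frac{3d\delta N}{\lambda K}}=\frac1K+\sqrt{\frac{192}{4096}}\le\frac34 .$$

Asset $a^*$ is never worse than another asset, and it is better by exactly $\delta$ when there is no clipping. After allowing for clipping and the expert's fee, the expected regret in the segment is at least

$$\frac{\delta N}4-\frac{\delta N}{16}-\lambda\ge\frac{\delta N}8=\frac Q{128}.\qquad\square$$

## 6 Conclusions

We have determined, up to logarithmic factors, the worst-case price of forecast error in bandit portfolio selection with transaction costs. In bounded markets without price impact, and with the other parameters fixed, an error $\varepsilon$ costs $(\varepsilon T)^{2/3}$ and need not be known. It does not affect the regret rate until it exceeds $T^{-1/4}$.

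Three questions remain. First, we do not know whether the fourth-root term in (4) is optimal for very large families of forecasters. Second, our lower bound uses single-asset portfolios, so particular families of larger portfolios may allow better bounds. Third, RExp4 enumerates experts and forecasters, and it would be useful to implement it efficiently for structured families.
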